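# Asymptotic condition numbers for linear partial differential equations with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a relative error in the initial value propagates over long times for linear constant-coefficient evolution systems on $\mathbb R^d$ that are well posed in $L^2$. No symmetry, dissipativity or diagonalizability is assumed. The norm of the solution operator is always asymptotic to $e^{rt}t^\gamma G(t)$, where $\gamma$ is rational and $G$ is almost periodic and bounded away from zero. For a nonzero smooth compactly supported initial value whose exponential rate is attained at a finite frequency, the norm of the solution has a similar asymptotic form, with an additional power of $\log t$. If $r$ is attained at a finite frequency, an open dense set of sufficiently regular initial values share the same exponents, and for these the relative error caused by any fixed Schwartz perturbation stays bounded. We deduce asymptotic forms for the condition numbers that Maset studied for ordinary differential equations. We also characterize the initial values whose condition number under arbitrary $L^2$ perturbations is bounded.

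## 1. Introduction

Consider the initial value problem
$$
y'(t)=A(D)y(t),\quad t\ge0,\qquad y(0)=y_0\in L^2(\mathbb R^d;\mathbb C^n),\tag{1}
$$
where $D=-\mathrm i\nabla$ and the symbol $A(\xi)$ is an $n\times n$ matrix. Its solution is $y(t)=T(t)y_0$, where $T(t)$ multiplies the Fourier transform by $e^{tA(\xi)}$. We ask by what factor a relative error in $y_0$ is magnified in $y(t)$ when $t$ is large.

Two assumptions are in force throughout.

* **(H1)** The symbol is polynomial or, more generally, semialgebraic: its graph is described by finitely many real polynomial equations and inequalities.
* **(H2)** The problem is well posed: $\sup_{0\le t\le1}\|T(t)\|<\infty$.

Semialgebraic symbols include the Leray projector and rational powers of the Laplacian. They also allow weights $\langle\xi\rangle^s=(1+|\xi|^2)^{s/2}$ with $s$ rational, so equations of higher order in time can be treated in Sobolev norms.

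For an ordinary differential equation $y'=Ay$, the question was answered by Maset [14]. The norm of every nonzero solution is asymptotic to $e^{at}t^L$ times a quasi-periodic factor that stays away from zero. Solutions satisfying a generic condition, called the Rightmost Last Generalized Eigenvector (RLGE) condition, grow like the norm of $e^{tA}$, so their relative errors remain bounded. The extension to infinite dimensions, and in particular to partial differential equations, is the first direction proposed at the end of [14].

These results cannot simply be integrated over $\xi$. Their constants blow up near frequencies at which eigenvalues meet, and neighborhoods of such frequencies, shrinking with $t$, can dominate the solution.

Long-time rates for (1) have mostly been obtained one class of equations at a time. Decay estimates for partially dissipative systems were proved by Shizuta and Kawashima [17], and beyond their structural condition in [3, 20]. Two-sided algebraic decay was characterized in [6, 15] for unitarily diagonalizable diffusive symbols. Ikehata [11] proved the sharp rates $\sqrt t$ and $\sqrt{\log t}$ for the wave equation in dimensions one and two. For general semigroups, upper bounds follow from resolvent estimates [16], and the existence of a fastest growing orbit is studied in [18].

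When $n=1$, the squared norm of a solution is a Laplace integral, whose expansion by resolution of singularities is classical [1, 2, 4, 13]. To our knowledge, no asymptotic form was known for general systems. Under (H1) and (H2) we prove the following, where $r$ is the essential supremum of the real parts of the eigenvalues of $A(\xi)$.

1. We have $\|T(t)\|\sim e^{rt}t^\gamma G(t)$, with $\gamma\in\mathbb Q\cap[0,n-1]$ and $G$ almost periodic and bounded away from zero (Theorem 4).
2. Let $0\ne u\in C_c^\infty$, and suppose that its exponential rate $r(u)$ is attained at a finite frequency. Then
$$
\|T(t)u\|\sim e^{r(u)t}\,t^{\beta(u)}(\log t)^{k(u)/2}E_u(t)^{1/2},\tag{2}
$$
where $\beta(u)\in\mathbb Q$, $k(u)\in\{0,\dots,d\}$, and $E_u$ is a trigonometric polynomial with $\inf E_u>0$ (Theorem 5).
3. If $r$ is attained at a finite frequency, then (2) holds with a single triple $(r,\beta,k)$ for all $u$ outside a proper closed subspace of $W^{s,1}$, for some $s$. No initial value in $W^{s,1}$ gives a larger order (Theorem 9).

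### 1.1. The condition numbers

Let $\|y_0\|=\|z_0\|=1$. If $y_0$ is replaced by $y_0+\varepsilon z_0$, the relative error at time $t$ is $\varepsilon K(t,y_0,z_0)$. Following [14], we define the *directional pointwise*, *pointwise* and *global* condition numbers
$$
K(t,y_0,z_0)=\frac{\|T(t)z_0\|}{\|T(t)y_0\|},\qquad
K(t,y_0)=\frac{\|T(t)\|}{\|T(t)y_0\|},\qquad
K(t)=\sup_{y_0}K(t,y_0).
$$
The second is the supremum of the first over $z_0$. If (1) is also well posed backward in time, then $K(t)=\|T(t)\|\,\|T(-t)\|$.

### 1.2. Plan of the paper

Section 2 determines the asymptotic forms of $\|T(t)\|$ and $\|T(t)u\|$. Section 3 applies them to the condition numbers. Section 4 introduces the RLGE condition for (1) and gives examples, and Section 5 concludes. The two longer arguments are in the appendices: Appendix A expands integrals with semialgebraic complex phases, and Appendix B constructs $G$.

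## 2. Asymptotic forms

Two difficulties arise for systems.

* **A.** The spectral decomposition splits $\|T(t)u\|^2$ into integrals that may diverge separately, because the spectral projections are unbounded in $\xi$.
* **B.** The terms oscillate. They might cancel at some times, and their supremum over $\xi$ might fluctuate irregularly.

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and its matrix norm, $\|\cdot\|$ for the $L^2$ norm and its operator norm, and $\hat u$ for the unitary Fourier transform. As $t\to+\infty$, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

"Almost periodic" is meant in the sense of Bohr. Every value of such a function is a limit of its values along a sequence tending to $+\infty$. Trigonometric polynomials may have arbitrary real frequencies.

Let $q\ge1$ be an integer and let $\Omega\subset\mathbb R$ be finite. A function $F$ has an *expansion of type* $(q,\Omega)$ if, for every $N$,
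$$
F(t)=\sum_{b\in q^{-1}\mathbb Z,\ b\ge-N}\ \sum_{k=0}^d t^b(\log t)^kE_{bk}(t)+O(t^{-N}).
$$
Here the $E_{bk}$ are trigonometric polynomials with frequencies in $\Omega$, and they vanish for large $b$. They are unique, since a trigonometric polynomial tending to zero is zero.

We use four standard facts of real algebraic geometry [5]. Their use for constant-coefficient equations is classical; see [10, Appendix A].

* **(S1)** A function defined from semialgebraic functions by a first-order formula, such as a supremum, is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
* **(S2)** Given finitely many semialgebraic functions, $\mathbb R^d$ is, up to a null set, a finite disjoint union of connected open semialgebraic sets on which they are analytic. We call these sets *pieces*.
* **(S3)** Near $0^+$ or $+\infty$, a real semialgebraic function of one variable is monotone and has a convergent Puiseux series. Thus it is zero or asymptotic to $cs^a$, with $c\ne0$ and $a\in\mathbb Q$. This remains true if its defining formula also involves restrictions of real-analytic functions to closed balls [8].
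* **(S4)** Each point in the closure of a semialgebraic set is the limit of a semialgebraic curve in that set.

### 2.2. The matrix exponential

List the eigenvalues $\lambda_1(\xi),\dots,\lambda_n(\xi)$ with multiplicity, in lexicographic order. Let $P_{j0}$ be the spectral projection of $\lambda_j$ if this is its first occurrence in the list, and let $P_{j0}=0$ otherwise. With $P_{jl}=(A-\lambda_j)^lP_{j0}$, we have
$$
e^{tA(\xi)}=\sum_{j=1}^n\sum_{l=0}^{n-1}e^{t\lambda_j(\xi)}\frac{t^l}{l!}P_{jl}(\xi).\tag{3}
$$
By (S1), all the $\lambda_j$ and $P_{jl}$ are semialgebraic. Fix pieces on which they and $A$ are analytic, and let $U_0$ be their union. Put $\alpha(\xi)=\max_j\operatorname{Re}\lambda_j(\xi)$. Then
$$
\|T(t)\|=\sup_{\xi\in U_0}|e^{tA(\xi)}|,\qquad r=\sup_{\xi\in U_0}\alpha(\xi)\le\log\|T(1)\|.
$$

The set $\Sigma$ of *rightmost frequencies* consists of the limits in $\mathbb R^d$ of sequences $\xi_\nu\in U_0$ with $\alpha(\xi_\nu)\to r$. For a continuous symbol, $\Sigma=\{\alpha=r\}$. We say that $r$ is *attained at a finite frequency* if $\Sigma\neq\emptyset$.

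**Lemma 1.** *For each $a_0\in\mathbb R$ there is $C$ with the following property. If $\xi\in U_0$, $v\in\mathbb C^n$, $a\ge a_0$, and $\operatorname{Re}\lambda_j(\xi)\le a$ whenever $P_{j0}(\xi)v\ne0$, then*
$$
|e^{tA(\xi)}v|\le C(1+t)^{n-1}e^{at}|v|,\qquad t\ge0.
$$

*Proof.* Restrict $e^{A(\xi)-a}$ to the sum of the generalized eigenspaces in which $v$ has a nonzero component. Its Schur form has diagonal part of norm at most $1$. Its strictly triangular part has norm at most a constant $C_0$, by (H2). A product of these two parts containing $n$ strictly triangular factors vanishes. Hence the $m$-th power has norm at most $\sum_{l<n}\binom ml C_0^l$. The fractional part of $t$ is handled by (H2). ∎

### 2.3. Two tools

In finite dimensions, cancellation of the leading terms is excluded in [14, Remark 6] by linear independence. Here the semigroup property does this work.

**Lemma 2.** *Let $F(t)$ be $\|T(t)\|$ or $\|T(t)u\|^2$. Suppose that*
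$$
F(t)=e^{at}t^b(\log t)^k\,(E(t)+o(1))
$$
*with $E$ almost periodic. Then either $E\equiv0$ or $\inf E>0$.*

*Proof.* Since $F\ge0$, we have $E\ge0$. Suppose $S=\sup E>0$. There is $H$ such that every interval $[t,t+H]$ contains a point $t+h$ with $E(t+h)>S/2$. By (H2) and the semigroup property, $F(t+h)\le CF(t)$ for $0\le h\le H$. Hence $S/2\le C'E(t)+o(1)$, and $\inf E=\liminf_{t\to+\infty}E(t)>0$. ∎

The second tool resolves difficulty A. It requires only the sum to be integrable, not its individual terms. We regard $\mathbb R^d$ as the sphere $S^d$ minus a point, by stereographic projection. Constants and Schwartz functions then belong to $C^\infty(S^d)$.

**Proposition 3.** *For $j=1,\dots,m$, let $\Phi_j$ and $b_j$ be complex semialgebraic functions on $\mathbb R^d$, with $\operatorname{Re}\Phi_j\le0$ almost everywhere, and let $l_j\ge0$ be integers. There is a pair $(q,\Omega)$ with the following property. If $\phi_j\in C^\infty(S^d)$ and*
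$$
F(t,\xi)=\sum_{j=1}^m t^{l_j}e^{t\Phi_j(\xi)}b_j(\xi)\phi_j(\xi)
$$
*is integrable in $\xi$ for each $t\ge1$, then $\int F(t,\xi)\,d\xi$ has an expansion of type $(q,\Omega)$.*

The proof is in Appendix A.

### 2.4. The asymptotic form of $\|T(t)\|$

For $\sigma>0$, set
$$
\rho(\sigma)=\sigma\sup\{|(z-A(\xi))^{-1}|:\ \xi\in U_0,\ \operatorname{Re}z=r+\sigma\}.
$$

**Theorem 4.** *There is a rational number $\gamma\in[0,n-1]$ such that $\rho(\sigma)\sim c\sigma^{-\gamma}$ as $\sigma\to0^+$, with $c>0$. Moreover, there is an almost periodic function $G$ with $\inf G>0$ such that*
$$
\|T(t)\|\sim e^{rt}t^\gamma G(t).
$$

*Proof.* Replacing $A$ by $A-r$, we may assume $r=0$. There are eigenvalues arbitrarily close to the imaginary axis, so $\rho\ge1$. The Laplace formula for the resolvent and Lemma 1 give
$$
\rho(\sigma)\le\sigma\int_0^\infty e^{-\sigma t}\|T(t)\|\,dt\le C(1+\sigma^{1-n}).\tag{4}
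$$
By (S1), $\rho$ is semialgebraic. So (S3) gives the first assertion, and
$$
\rho(\sigma)\le C(1+\sigma^{-\gamma}),\qquad\sigma>0.\tag{5}
$$

The Kreiss matrix theorem ([12]; see [19, Section 18]) states that, for an $n\times n$ matrix $B$ with spectrum in the closed left half-plane,
$$
\sup_{s\ge0}|e^{sB}|\le en\sup_{\operatorname{Re}z>0}\operatorname{Re}z\,|(z-B)^{-1}|.
$$
Apply it to $B=A(\xi)-1/t$ and use (5). This gives
$$
\|T(t)\|\le C(1+t)^\gamma.\tag{6}
$$

Appendix B deduces from (5) and (6) that $t^{-\gamma}\|T(t)\|=G(t)+o(1)$ with $G$ almost periodic. If $G$ were zero, the first inequality in (4) would give $\rho(\sigma)=o(\sigma^{-\gamma})$, which is false. Lemma 2 now gives $\inf G>0$. ∎

### 2.5. The asymptotic form of $\|T(t)u\|$

For $u\ne0$, define
$$
r(u)=\operatorname*{ess\,sup}_\xi\ \max\{\operatorname{Re}\lambda_j(\xi):P_{j0}(\xi)\hat u(\xi)\ne0\},
$$
with $\max\emptyset=-\infty$. We say that $r(u)$ is *attained at a finite frequency* if the essential supremum over some ball already equals $r(u)$. This is automatic if $\alpha(\xi)\to-\infty$ as $|\xi|\to\infty$, or if all eigenvalues lie on one vertical line.

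**Theorem 5.** *Let $0\ne u\in L^2$ satisfy one of the following conditions:*

* *(i) $\hat u$ is semialgebraic;*
* *(ii) $u$ is a Schwartz function and $\hat u$ is real-analytic, as is the case for $u\in C_c^\infty$.*

*Then $e^{-2r(u)t}\|T(t)u\|^2$ has an expansion.*

*In case (i), and in case (ii) when $r(u)$ is attained at a finite frequency, (2) holds with $\beta(u)\in\mathbb Q$, $k(u)\in\{0,\dots,d\}$, and a trigonometric polynomial $E_u$ with $\inf E_u>0$.*

*In the remaining case, $\|T(t)u\|=O(e^{r(u)t}t^{-N})$ for every $N$.*

*Proof.* Shift $A$ so that $r(u)=0$. In case (i), refine the pieces so that $\hat u$ is analytic on them. On each piece $U$, the analytic function $P_{j0}\hat u$ is either identically zero or nonzero almost everywhere. In the latter case we call $(U,j)$ *active*. Thus the maximum of $\sup_U\operatorname{Re}\lambda_j$ over the active pairs is $0$.

Insert (3) in
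$$
\|T(t)u\|^2=\int|e^{tA(\xi)}\hat u(\xi)|^2\,d\xi
$$
and omit the inactive terms. On each piece, the remaining phases $\lambda_j+\overline{\lambda_{j'}}$ have nonpositive real part. The amplitudes are semialgebraic in case (i). In case (ii) they are sums of semialgebraic functions times Schwartz functions. Proposition 3 gives the expansion.

Suppose that we are in case (i), or that $r(u)$ is attained at a finite frequency. Choose an active pair $(U,j)$ with $\sup_{U'}\operatorname{Re}\lambda_j=0$. Here $U'=U$ in case (i), and $U'$ is the intersection of $U$ with an open ball in case (ii). Applying $P_{j0}e^{-tA}$ to $e^{tA}\hat u$ shows that, for $t\ge1$,
$$
|e^{tA}\hat u|\ge t^{1-n}e^{t\operatorname{Re}\lambda_j}\,h,\qquad
h=\frac{|P_{j0}\hat u|}{\sum_l|P_{jl}|}.
$$

Let $\delta(t)$ be the supremum of the $\delta\le1$ for which $U'$ contains a ball of radius $\delta$ on which $\operatorname{Re}\lambda_j>-1/t$ and $h>\delta$. It is positive, because $h$ is continuous and positive almost everywhere on $U$. By (S3), $\delta(t)\ge t^{-N}$ for some $N$ and all large $t$. Consequently,
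$$
\|T(t)u\|^2\ge c\,t^{2-2n-N(d+2)},
$$
so the expansion is not zero. Its leading term and Lemma 2 give (2).

In the remaining case, the active eigenvalues on $|\xi|<R$ have real parts bounded above by a negative semialgebraic function of $R$. By (S3), they are at most $-R^{-M}$ for some $M>0$ and all large $R$. Lemma 1, with $R=t^{1/(2M)}$, gives
$$
\|T(t)u\|\le Ct^{n-1}\big(e^{-\sqrt t}\|u\|+\|\hat u\|_{L^2(|\xi|\ge R)}\big).
$$
This decreases faster than every power of $t$. ∎

**Remark 6.** Theorems 4 and 5 also cover lattice systems $y_j'=\sum_lA_ly_{j+l}$ on $\ell^2(\mathbb Z^d;\mathbb C^n)$ with a finite stencil, such as finite-difference semidiscretizations. The substitution $e^{\mathrm i\theta_p}=(1+\mathrm i\xi_p)/(1-\mathrm i\xi_p)$ makes such a system unitarily equivalent to one satisfying (H1) and (H2). Every nonzero finitely supported initial value falls under case (i), and therefore satisfies (2).

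## 3. The asymptotic behavior of the condition numbers

### 3.1. The asymptotic condition numbers

When (2) holds, the numbers $r(u)$, $\beta(u)$ and $k(u)$ take the place of the two indices of dominance of [14].

**Theorem 7.** *Let the unit vectors $y_0$ and $z_0$ have asymptotic forms (2). Then*
$$
K(t,y_0,z_0)\sim e^{(r(z_0)-r(y_0))t}\,t^{\beta(z_0)-\beta(y_0)}(\log t)^{(k(z_0)-k(y_0))/2}\left(\frac{E_{z_0}(t)}{E_{y_0}(t)}\right)^{1/2}
$$
*and*
$$
K(t,y_0)\sim e^{(r-r(y_0))t}\,t^{\gamma-\beta(y_0)}(\log t)^{-k(y_0)/2}\,\frac{G(t)}{E_{y_0}(t)^{1/2}}.
$$
*If $-A$ also satisfies (H2), and $r^-,\gamma^-,G^-$ are its data in Theorem 4, then*
$$
K(t)\sim e^{(r+r^-)t}\,t^{\gamma+\gamma^-}G(t)G^-(t).
$$
*All three oscillating factors are bounded and bounded away from zero.*

*Proof.* Insert (2) and Theorem 4 in the definitions. ∎

### 3.2. Does a fixed perturbation realize the worst case?

For ordinary differential equations, there is always a $z_0$ with $\limsup K(t,y_0,z_0)/K(t,y_0)=1$ [14, Theorem 11]. For (1), even the order of the worst case may be missed by every fixed perturbation.

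For $u\in L^2$, let $\Sigma(u)$ be the set of $\xi\in U_0$ such that
$$
\operatorname{Re}\lambda_j(\xi)=r\quad\text{and}\quad P_{j\gamma}(\xi)\hat u(\xi)\ne0
$$
for some $j$. If $\gamma$ is not an integer, put $\Sigma(u)=\emptyset$.

**Theorem 8.** *Let $y_0$ and $z_0$ be arbitrary unit vectors in $L^2$.*

* *(a) $K(t,y_0)$ is bounded if $\Sigma(y_0)$ has positive measure. Otherwise it tends to infinity.*
* *(b) $K(t,y_0,z_0)\asymp K(t,y_0)$ if $\Sigma(z_0)$ has positive measure. Otherwise $K(t,y_0,z_0)/K(t,y_0)\to0$.*

*In particular, the second alternatives hold for all $y_0$ and $z_0$ if $\Sigma$ is a null set or $\gamma$ is not an integer.*

*Proof.* For $u\in L^2$ and $t\ge1$, put $f_t(\xi)=e^{-rt}t^{-\gamma}|e^{tA(\xi)}\hat u(\xi)|$. By Theorem 4, $f_t\le C|\hat u|$.

If $\hat u(\xi)\ne0$, then [14, Proposition 4 and Remark 6] gives $|e^{tA(\xi)}\hat u(\xi)|\asymp e^{at}t^L$. Here $(a,L)$ is the lexicographically largest pair $(\operatorname{Re}\lambda_j,l)$ with $P_{jl}\hat u\ne0$ at $\xi$. The bound on $f_t$ forces $(a,L)\le(r,\gamma)$.

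Hence $\liminf f_t>0$ on $\Sigma(u)$, and $f_t\to0$ elsewhere. If $\Sigma(u)$ has positive measure, Fatou's lemma gives $\|T(t)u\|\asymp\|T(t)\|$. Otherwise, dominated convergence gives $\|T(t)u\|/\|T(t)\|\to0$. Apply this to $y_0$ and $z_0$. ∎

## 4. The RLGE condition

The growth in Theorem 8(a) allows the perturbation to depend on $t$. We now show that, when $\Sigma\ne\emptyset$, a fixed regular perturbation of a generic initial value causes only a bounded relative error.

For an integer $s>d/2$, let $X_s\subset L^2$ be the space of $u$ for which $\langle\xi\rangle^s\hat u$ is continuous and vanishes at infinity. Its norm is $\|u\|_{X_s}=\sup\langle\xi\rangle^s|\hat u|$. The Schwartz space and $W^{s,1}$ are continuously and densely embedded in $X_s$.

**Theorem 9.** *Suppose $\Sigma\ne\emptyset$. There are $\beta\in\mathbb Q$, $k\in\{0,\dots,d\}$, an integer $s>d/2$, a finite set $\Omega\ni0$, and matrix-valued measures $Q_\omega$, $\omega\in\Omega$, supported in $\Sigma$, with the following properties.*

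*(a) For $u\in X_s$ and $t\ge2$,*
$$
\|T(t)u\|\le Ce^{rt}t^\beta(\log t)^{k/2}\|u\|_{X_s}.
$$

*(b) The measure $Q_0$ is nonzero and positive semidefinite. If $u\in X_s$ satisfies*
$$
\int\hat u^*\,dQ_0\,\hat u\ne0,\tag{7}
$$
*then (2) holds with indices $(r,\beta,k)$ and*
$$
E_u(t)=\sum_{\omega\in\Omega}e^{\mathrm i\omega t}\int\hat u^*\,dQ_\omega\,\hat u,\qquad\inf E_u>0.
$$

*(c) The $u\in X_s$ that violate (7) form a proper closed subspace. For them, $\|T(t)u\|=o(e^{rt}t^\beta(\log t)^{k/2})$.*

We call (7) the *RLGE condition* for (1). By (c), it holds on an open dense subset of $X_s$, of $W^{s,1}$, and of the Schwartz space.

*Proof.* Assume $r=0$, and put $H_t(\xi)=e^{tA(\xi)^*}e^{tA(\xi)}$. By Proposition 3, the matrices $\int H_t\phi\,d\xi$, with $\phi$ a scalar Schwartz function, have expansions of one fixed type $(q,\Omega)$. We may suppose $0\in\Omega$. By (6), the exponents of $t$ are at most $2\gamma$.

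These expansions are not all zero. Since $\Sigma\ne\emptyset$, there are a piece $U$ and an index $j$ such that $P_{j0}\ne0$ on $U$ and $\operatorname{Re}\lambda_j$ has supremum $0$ on a bounded part of $U$. Choose $v$ with $P_{j0}v\not\equiv0$ on $U$, and apply Theorem 5 to $\hat u=e^{-|\xi|^2}v$.

Let $(2\beta,k)$ be the lexicographically largest pair that occurs for some $\phi$. Define
$$
d\mu_t=t^{-2\beta}(\log t)^{-k}H_t\,d\xi,\qquad t\ge2.
$$
There are linear functionals $Q_\omega$ such that, for every Schwartz function $\phi$,
$$
\int\phi\,d\mu_t=\sum_{\omega\in\Omega}e^{\mathrm i\omega t}Q_\omega[\phi]+o(1).\tag{8}
$$

By the Banach–Steinhaus theorem, the $\mu_t$ are bounded by a single Schwartz seminorm. For $s$ large, this seminorm is bounded on the functions $\langle\xi\rangle^{-2s}\chi(\xi/R)$, $R\ge1$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near $0$. Positivity and Fatou's lemma give
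$$
\sup_{t\ge2}\int\langle\xi\rangle^{-2s}\,d(\operatorname{tr}\mu_t)<\infty.\tag{9}
$$
This proves (a).

By (8), $Q_\omega[\phi]$ is the limit of the time averages of $e^{-\mathrm i\omega t}\int\phi\,d\mu_t$. Hence (9) and the Riesz representation theorem show that $\langle\xi\rangle^{-2s}Q_\omega$ is a finite measure. The same formula shows that $Q_0$ is positive semidefinite. By Lemma 1, $H_t$ decays exponentially near each point outside $\Sigma$, so the supports lie in $\Sigma$.

By (9) and density, (8) extends to all $\phi$ for which $\langle\xi\rangle^{2s}\phi$ is continuous and vanishes at infinity. Therefore
$$
\|T(t)u\|^2=t^{2\beta}(\log t)^k(E_u(t)+o(1)),\qquad u\in X_s.
$$
The mean of $E_u$ is the integral in (7). By Lemma 2, $\inf E_u>0$ if (7) holds, and $E_u\equiv0$ otherwise.

The $u$ violating (7) form the null space of a continuous positive semidefinite form, which is a closed subspace. Suppose it were all of $X_s$. Taking $\hat u=\psi v$, with $\psi$ continuous and compactly supported, would give $v^*Q_\omega[|\psi|^2]v=0$ for all $\psi$, $v$ and $\omega$. Then every $Q_\omega$ would vanish, contrary to the choice of $(2\beta,k)$. This proves (b) and (c). ∎

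**Corollary 10.** *Suppose $\Sigma\ne\emptyset$, and let the unit vector $y_0\in X_s$ satisfy the RLGE condition. Then*
$$
K(t,y_0)\asymp t^{\gamma-\beta}(\log t)^{-k/2},
$$
*whereas every $z_0\in X_s$ with $\|z_0\|=1$ satisfies*
$$
\sup_{t\ge0}K(t,y_0,z_0)\le C(y_0)\|z_0\|_{X_s}.
$$
*If $z_0$ also satisfies the RLGE condition, then $K(t,y_0,z_0)\sim(E_{z_0}(t)/E_{y_0}(t))^{1/2}$.*

*Proof.* For large $t$, use Theorems 4 and 9. On bounded intervals, use (H2) and the fact that $\|T(t)y_0\|$ is continuous and positive. ∎

**Remark 11.** The generic indices can be read from an integral involving neither eigenvalues nor oscillations. Let $X(\sigma,\xi)$ solve the Lyapunov equation
$$
(\sigma+2r)X-A^*X-XA=I.
$$
It is the Laplace transform of $e^{-2rt}e^{tA^*}e^{tA}$. Apply Theorem 9 to $\hat u=e^{-|\xi|^2/2}v$, with $v$ running through an orthonormal basis. At least one of these initial values satisfies (7). Hence, for any integer $p\ge0$ with $p+1+2\beta>0$,
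$$
\int(-\partial_\sigma)^p\operatorname{tr}X(\sigma,\xi)\,e^{-|\xi|^2}\,d\xi\asymp\sigma^{-p-1-2\beta}|\log\sigma|^k,\qquad\sigma\to0^+.
$$

**Example 12.** Let $A(\xi)=A_0-|\xi|^2I$, and let $L+1$ be the size of the largest Jordan block among the rightmost eigenvalues of $A_0$. Since $(2t/\pi)^{d/2}e^{-2t|\xi|^2}$ tends to the Dirac mass at $0$, we have $\gamma=L$, $\beta=L-d/4$ and $k=0$. Condition (7) says exactly that $\int u\,dx$ satisfies the RLGE condition of [14] for $A_0$. The factors $G$ and $E_u$ reproduce the oscillations found there.

**Example 13.** Let $d=1$, $n\ge2$ and $A(\xi)=-\xi^{2b}I+\xi^aS$. Here $S$ is the nilpotent Jordan block and $0\le a<2b$ are integers. The scaling $\xi=t^{-1/(2b)}\eta$ gives
$$
\gamma=(n-1)\Big(1-\frac a{2b}\Big),\qquad\beta=\gamma-\frac1{4b},\qquad k=0.
$$
So every rational $\gamma\in(0,n-1]$ occurs. For $a>0$, each $e^{tA(\xi)}$ is bounded in $t$, and the growth is invisible at any fixed frequency. Condition (7) says that the last component of $u$ has nonzero integral.

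**Example 14.** For the wave equation $w_{tt}=\Delta w$ in the plane, take $y=(\langle D\rangle w,w_t)$. The only entry of $e^{tA(\xi)}$ that is not uniformly bounded is $\langle\xi\rangle\sin(t|\xi|)/|\xi|$. For a Schwartz function $\phi$,
$$
\int\frac{\sin^2(t|\xi|)}{|\xi|^2}\phi(\xi)\,d\xi=\pi\phi(0)\log t+O(1).
$$
Thus $\gamma=1$, $\beta=0$ and $k=1$, in agreement with [11]. For Schwartz data whose initial velocity has nonzero integral, $K(t,y_0)\sim ct/\sqrt{\log t}$.

**Example 15.** Let $d=2$ and $A(\xi)=-\xi_1^2/|\xi|^2$. Polar coordinates give $\gamma=0$, $\beta=-1/4$ and $k=0$. Here $Q_0$ is the measure $\sqrt{\pi/2}\,|\xi_2|\,d\xi_2$ on the axis $\xi_1=0$. So the exceptional subspace in Theorem 9 can have infinite codimension.

## 5. Conclusion

For well-posed constant-coefficient systems on $\mathbb R^d$, the results compare with [14] as follows.

* The solution operator always has an asymptotic form, and so do the solutions described in Theorems 5 and 9. Integer powers of $t$ become rational powers. Logarithms can occur for solutions, but never for the operator norm.
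* If the rightmost real part is attained at a finite frequency, generic regular solutions have bounded relative error under each fixed regular perturbation.
* The worst case over all $L^2$ perturbations is bounded only under the positive-measure condition of Theorem 8.

The proofs use the $L^2$ norm and translation invariance. They do not cover other $L^p$ norms, boundaries or variable coefficients, and they do not estimate when the asymptotic behavior begins.

## Appendix A. Integrals with semialgebraic phases

We prove Proposition 3. Resolution of singularities and regularization by complex powers come from [2, 4], and the use of differential equations to expand integrals is in the spirit of [13]. Oscillatory integrals with subanalytic data are studied in [7]. We need complex phases, smooth amplitudes and separately divergent terms together, so we give a full proof.

### A.1. Monomial coordinates

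**Lemma A1.** *Let $U\subset\mathbb R^d$ be connected, open and semialgebraic. Let finitely many complex analytic semialgebraic functions on $U$ be given. There are a real-analytic $d$-manifold $Y$, a relatively compact open set $Y_0\subset Y$, and an analytic diffeomorphism $\pi$ from $Y_0$ onto an open subset of $U$ of full measure, with the following property. Each point of $\overline{Y_0}$ is the center of a coordinate cube in which:*

* *each open orthant is contained in $Y_0$ or disjoint from it;*
* *each given function, composed with $\pi$, is zero or equals $x^av(x)$, where $a\in\mathbb Z^d$ and $v$ is analytic and nowhere zero on the cube.*

Here and below, "analytic" refers to the real variables; the values may be complex.

*Proof.* Form the list of real functions consisting of the coordinates $\xi_i$ and of $\operatorname{Re}g$, $\operatorname{Im}g$, $|g|^2$ for each given $g$. Let $\iota$ have components $1/(1+f^2)$ and $f/(1+f^2)$, with $f$ in this list. It is a bounded analytic semialgebraic embedding of $U$.

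The Zariski closure $Z$ of $\iota(U)$ is irreducible of dimension $d$. The set $\overline{\iota(U)}\setminus\iota(U)$ has smaller dimension. Choose a polynomial $h$, not identically zero on $Z$, that vanishes on this set and on the singular locus of $Z$. Take it divisible by every coordinate that is not identically zero on $Z$.

By Hironaka's theorems [9], there are a smooth variety over $\mathbb R$ and a proper birational morphism $\varpi$ from it to $Z$, which is an isomorphism over $\{h\ne0\}$, such that $h\circ\varpi$ is locally a monomial times a unit. Let $Y$ be the set of real points of this variety, and put
$$
Y_0=\varpi^{-1}\big(\iota(U)\cap\{h\ne0\}\big),\qquad\pi=\iota^{-1}\circ\varpi.
$$
Properness gives relative compactness. The zero set of $h\circ\iota$ is null. The set $\iota(U)\cap\{h\ne0\}$ is open and closed in the real $d$-manifold $Z\cap\{h\ne0\}$, which proves the assertion on orthants.

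A factor of a monomial times a unit has the same form. Taking quotients, every nonzero function in the real list is a Laurent monomial times a unit.

Finally, suppose that $\operatorname{Re}g=x^bv_1$, $\operatorname{Im}g=x^{b'}v_2$ and $|g|^2=x^cv_3$. Then
$$
x^{2b-c}v_1^2+x^{2b'-c}v_2^2=v_3.
$$
On the positive orthant both terms are nonnegative, hence bounded. So $2b\ge c$ and $2b'\ge c$ componentwise. Evaluation at $0$ shows that one of these is an equality. Thus $g/x^{c/2}$ is analytic and nonzero at $0$. ∎

If a given function is bounded, its exponent $a$ is nonnegative. It then extends analytically to the cube.

### A.2. The model integrals

Let $\Phi$ be defined on $(0,\delta)^d$, where $\delta<1$, and suppose $\operatorname{Re}\Phi\le0$. We consider three cases:

* **(a)** $\Phi$ is analytic near $0$ and $\operatorname{Re}\Phi(0)<0$;
* **(b)** $\Phi=\mathrm i\omega$ or $\Phi=\mathrm i\omega+x^av$, with $\omega\in\mathbb R$;
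* **(c)** $\Phi=x^{-a}v$.

Here $a\ne0$ has nonnegative integer entries, and $v$ is analytic near $0$ with $v(0)\ne0$.

For $b\in\mathbb Z^d$, put $\mathcal G_b=x^bC_c^\infty([0,\delta)^d)$. Fix $M\ge1$ and write $\mathcal G=\mathcal G_{-M\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. For $g\in\mathcal G$ and $w\in\mathbb C^d$ with large real parts, define
$$
J(t,w;g)=\int_{(0,\delta)^d}e^{t\Phi}g\,x^w\,dx,\qquad
\mathcal D(w)=\prod_{i=1}^d\prod_{l=0}^{M-1}(w_i-l).
$$

**Lemma A2.** *Let $\delta$ be small enough, depending only on $\Phi$. For $t\ge1$, the function $\mathcal DJ$ extends holomorphically to $\{\operatorname{Re}w_i>-1\text{ for all }i\}$.*

*Let $I(t;g)$ be the mean of $J$ over the torus $|w_1|=\dots=|w_d|=1/2$. In cases (a) and (c), $I(t;g)=O(t^{-N})$ for every $N$. In case (b), it has an expansion of type $(q,\{\omega\})$, with $q$ depending only on $\Phi$.*

*Proof.* If $\psi$ is of class $C^{Md}$ with compact support in $[0,\delta)^d$, integration by parts gives
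$$
\int x^{w-M\mathbf 1}\psi\,dx=\frac{(-1)^{Md}}{\mathcal D(w)}\int x^w\,\partial_1^M\cdots\partial_d^M\psi\,dx.\tag{10}
$$
In cases (a) and (b), take $\psi=x^{M\mathbf 1}ge^{t\Phi}$. This proves the continuation, and also
$$
\partial_tI(t;g)=I(t;\Phi g),\qquad I(t;g)=O(t^{Md}).\tag{11}
$$
In case (a), the bound has an additional factor $e^{-ct}$, so that case is proved.

*Case (b).* Remove the factor $e^{\mathrm i\omega t}$. If $\Phi=0$, then $I$ is constant. So let $\Phi=x^av$. For each $i$ with $a_i>0$, the function
$$
c_i=(a_i+x_i\partial_iv/v)^{-1}
$$
is analytic for small $\delta$, and $c_i-1/a_i$ is divisible by $x_i$. We have $t\partial_te^{t\Phi}=c_ix_i\partial_ie^{t\Phi}$. Integration by parts and analytic continuation give
$$
t\partial_tJ(t,w;g)=-J(t,w;\partial_i(x_ic_ig))-w_iJ(t,w;c_ig).
$$

The mean of the last term is a polynomial in $t$ of degree less than $M$. Indeed, its $M$-th derivative involves the amplitude $\Phi^Mc_ig$, which has no negative power of $x_i$. For that amplitude, (10) is needed only in the other variables. Thus $J$ is holomorphic in $|w_i|<1$, and $w_iJ$ has mean zero.

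For $g\in\mathcal G_b$ with $b\ge-M\mathbf 1$, we have
$$
\partial_i(x_ic_ig)-\frac{b_i+1}{a_i}\,g\in\mathcal G_{b+e_i},
$$
where $e_i$ is the $i$-th unit vector. Therefore, modulo polynomials of degree less than $M$,
$$
\Big(t\partial_t+\frac{b_i+1}{a_i}\Big)I(t;g)\equiv I(t;\tilde g),\qquad\tilde g\in\mathcal G_{b+e_i}.\tag{12}
$$

Starting from $b=-M\mathbf 1$, apply (12) exactly $Na_i$ times for each $i$. We obtain $g_N\in\mathcal G$ such that
$$
R_N(t\partial_t)I(t;g)\equiv I(t;\Phi^Ng_N),\qquad
R_N(z)=\prod_{i:\,a_i>0}\ \prod_{l=1}^{Na_i}\Big(z+\frac{l-M}{a_i}\Big).
$$
The right side equals $\partial_t^NI(t;g_N)$. Since $t^N\partial_t^N$ is a polynomial in $t\partial_t$, (11) and (12) show that it is $O(t^{Md-N})$. Hence $I$ satisfies an Euler equation
$$
R_N(t\partial_t)I(t;g)=p_N(t)+O(t^{Md-N}),\qquad\deg p_N<M.
$$

Let $q$ be the product of the nonzero $a_i$. The roots of $R_N$ lie in $q^{-1}\mathbb Z$, are less than $M$, and have multiplicity at most $d$. So the homogeneous solutions, and a particular solution for $p_N$, are combinations of $t^b(\log t)^k$ with $b\in q^{-1}\mathbb Z$, $b<M$ and $k\le d$.

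For rational $b$ and irrational $\nu$, an equation $(t\partial_t-b)f=O(t^{-\nu})$ has a solution $f=O(t^{-\nu})$, found by integrating from $1$ or from $+\infty$. Treating the factors of $R_N$ one at a time, we see that the remainder contributes $O(t^{Md-N+1})$. Since $N$ is arbitrary, the expansion follows.

*Case (c).* Choose $i$ with $a_i>0$. For small $\delta$, there is an analytic function $c$ such that
$$
e^{t\Phi}=t^{-1}x^ac\,x_i\partial_ie^{t\Phi}.
$$
After $N$ integrations by parts,
$$
J(t,w;g)=t^{-N}\sum_{l=0}^Nw_i^l\,J(t,w;x^{Na}g_l),\qquad g_l\in\mathcal G.
$$
We have $|e^{t\Phi}|\le1$, and each derivative of $x^{Na}e^{t\Phi}$ costs at most a factor $Ctx^{-2a}$. So for $N\ge2Md+2$, the function $x^{Na+M\mathbf 1}g_le^{t\Phi}$ is of class $C^{Md}$ up to the boundary, with norm $O(t^{Md})$. Formula (10) gives the continuation and the bound $I=O(t^{Md-N})$. ∎

### A.3. Proof of Proposition 3

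By (S2), it suffices to integrate over one piece $U$. Identify $\mathbb C\cup\{\infty\}$ with $S^2\subset\mathbb R^3$, and let $\Theta=(\Phi_1,\dots,\Phi_m):U\to(S^2)^m$.

We show that every $p\in(S^2)^m$ has a neighborhood $V_p$ with the following property. For smooth $\chi$ supported in $V_p$, the integral $\int_UF\,\chi(\Theta)\,d\xi$ has an expansion whose type does not depend on $\chi$ or the $\phi_j$. A finite partition of unity on $(S^2)^m$ then proves the proposition.

Apply Lemma A1 to the following functions:

* the $b_j$ and the coordinates $\xi_i$;
* the components of $\Theta$ and of the stereographic map $U\to S^d$;
* $\Phi_j-p_j$ when $p_j$ is finite, and $\Phi_j$ when $p_j=\infty$.

The map $\Theta\circ\pi$ extends continuously to $\overline{Y_0}$, and its fiber over $p$ is compact. Consider a cube centered on this fiber, and an orthant of it contained in $Y_0$. After changes of sign, it is the positive orthant. There $\Phi_j\to p_j$ as $x\to0$. The monomial form therefore puts each $\Phi_j$ in one of the cases (a), (b), (c).

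Cover the fiber by finitely many such cubes, small enough for Lemma A2. Choose smooth cutoffs supported in them whose sum is $1$ near the fiber. By compactness, the sum is $1$ on the preimage in $\overline{Y_0}$ of some neighborhood $V_p$ of $p$.

The functions $\phi_j\circ\pi$ and $\chi\circ\Theta\circ\pi$ are smooth on each cube. The Jacobian of $\pi$ is an analytic function divided by a monomial, and it has constant sign on each orthant contained in $Y_0$. Thus our integral is a finite sum of absolutely convergent integrals of the form
$$
\int_{(0,\delta)^d}f_t\,dx,\qquad f_t=\sum_jt^{l_j}e^{t\Phi_j}g_j,\quad g_j\in\mathcal G.
$$

Fix $t\ge1$, and let $J_j$ and $I_j$ correspond to $\Phi_j$. Put $\mathcal J(w)=\sum_jt^{l_j}J_j(t,w;g_j)$. By the identity theorem, $\mathcal J(w)=\int f_tx^w\,dx$ whenever all $\operatorname{Re}w_i>0$. It is bounded there, because $f_t$ is integrable.

By Lemma A2, $w_1\cdots w_d\mathcal J$ is holomorphic in the unit polydisc. The boundedness just noted makes it vanish on an open part of each hyperplane $w_i=0$, and hence on all of that hyperplane. So $\mathcal J$ itself is holomorphic in the polydisc. Dominated convergence and the mean value property now give
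$$
\int f_t\,dx=\mathcal J(0)=\sum_jt^{l_j}I_j(t;g_j).
$$
Lemma A2 supplies the expansion, with a type depending only on the cubes and the phases. ∎

## Appendix B. The almost periodic factor

Assume $r=0$. We use (5) and (6) to show that the bounded function $g(t)=t^{-\gamma}\|T(t)\|$, $t\ge1$, equals an almost periodic function up to $o(1)$.

### B.1. Clusters of eigenvalues

For $t\ge1$ and $\xi\in U_0$, put $\theta_j=\operatorname{Im}\lambda_j(\xi)$ and
$$
R_j(z)=t^{-\gamma}\big(z+\mathrm it\theta_j-tA(\xi)\big)^{-1}.
$$
By (5), these matrices are uniformly bounded for $\operatorname{Re}z\ge1$. The *shape* of $(t,\xi)$ is the finite list
$$
t\operatorname{Re}\lambda_j\in[-\infty,0],\qquad
t(\lambda_l-\lambda_j)\in\mathbb C\cup\{\infty\},\qquad
R_j(1),\dots,R_j(n),
$$
for all $j$ and $l$. We regard it as a semialgebraic map into a compact set.

**Lemma B1.** *Suppose that, along a net of pairs $(t,\xi)$, we have $t\to+\infty$ and the shape converges. There are a set of indices $\mathcal C$ and continuous matrix functions $W_j$, depending only on the limiting shape, such that*
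$$
t^{-\gamma}e^{\kappa tA(\xi)}=\sum_{j\in\mathcal C}e^{\mathrm i\kappa t\theta_j}W_j(\kappa)+o(1),
$$
*uniformly for $1/2\le\kappa\le1$.*

*Proof.* Among the indices for which $t\operatorname{Re}\lambda_j$ has a finite limit, call $l$ and $j$ equivalent if $t(\lambda_l-\lambda_j)$ has a finite limit. Let $\mathcal C$ consist of the least index of each class.

Fix $j\in\mathcal C$, with class $c$, and put $\mu_l=t\lambda_l-\mathrm it\theta_j$. Then $\mu_l$ converges for $l\in c$ and tends to infinity otherwise. By Cramer's rule,
$$
R_j(z)\prod_{l\in c}(z-\mu_l)\prod_{l\notin c}(1-z/\mu_l)
$$
is a matrix polynomial of degree less than $n$. It converges at $z=1,\dots,n$, so its coefficients converge. Thus $R_j$ converges uniformly on a fixed circle enclosing the limits of the $\mu_l$, $l\in c$.

Let $P_c$ be the spectral projection of the class. Cauchy's formula gives
$$
t^{-\gamma}e^{\kappa tA}P_c
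=\frac{e^{\mathrm i\kappa t\theta_j}}{2\pi\mathrm i}\oint e^{\kappa z}R_j(z)\,dz
=e^{\mathrm i\kappa t\theta_j}W_j(\kappa)+o(1),
$$
uniformly for $0\le\kappa\le1$.

Put $P=I-\sum_cP_c$ and $F(\kappa)=t^{-\gamma}e^{\kappa tA}P$. By (6) and the last display, $F$ is eventually bounded on $[0,1]$. For $\kappa\ge1/2$, the eigenvalues of $e^{\kappa tA/n}$ on the range of $P$ tend uniformly to zero. The Cayley–Hamilton theorem gives
$$
F(\kappa)=\sum_{l<n}o(1)\,F(l\kappa/n)=o(1).\qquad∎
$$

### B.2. Almost periodic minorants

Call a real almost periodic function $\psi$ a *minorant* if $\psi(t)\le g(t)$ for all large $t$. The next lemma says that each limiting value of $g$ is nearly reached again at a recurrent set of times.

**Lemma B2.** *Let $\mathcal U$ be an ultrafilter on $[1,\infty)$ containing every half-line $[t_0,\infty)$. For each $\varepsilon>0$, there is a minorant $\psi$ with $\lim_{\mathcal U}(g-\psi)\le3\varepsilon$.*

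*Proof.* For each $t$, choose $\xi_t\in U_0$ with $|e^{tA(\xi_t)}|\ge(1-1/t)\|T(t)\|$. The shape of $(t,\xi_t)$ converges along $\mathcal U$. Take $\mathcal C$ and $W_j$ from Lemma B1, and write $\theta=(\theta_j)_{j\in\mathcal C}$. Let $\vartheta$ be the limit of $t\theta(\xi_t)$ modulo $2\pi$. Then
$$
\ell:=\lim_{\mathcal U}g=\Big|\sum_{j\in\mathcal C}e^{\mathrm i\vartheta_j}W_j(1)\Big|.
$$
If $\ell\le3\varepsilon$, take $\psi=0$. Assume from now on that $\ell>3\varepsilon$.

*A test for the phases.* Let $V$ be the neighborhood of $\vartheta$ in the torus on which $|\sum_je^{\mathrm i\varphi_j}W_j(1)|>\ell-\varepsilon$. Consider
$$
\Pi(\varphi)=\prod_{j\in\mathcal C}\cos^{2L}\frac{\varphi_j-\vartheta_j}2
=\sum_{|m_j|\le L}\pi_me^{\mathrm im\cdot(\varphi-\vartheta)}.
$$
All $\pi_m$ are nonnegative, and $\pi_0\ge(2L+1)^{-n}$. Outside $V$, the function $\Pi$ decays exponentially in $L$. Fix $L$ so that $\Pi<\pi_0/2$ outside $V$.

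For each of the finitely many $m$ in this sum, let
$$
\omega_m=\lim_{\mathcal U}m\cdot\theta(\xi_t)\in[-\infty,\infty].
$$
If $\omega_m$ is finite, let
$$
\eta_m=\lim_{\mathcal U}t\,(m\cdot\theta(\xi_t)-\omega_m)\in[-\infty,\infty].
$$
Let $\Lambda$ be the set of $m$ for which both limits are finite. It contains $0$. The almost periodic function
$$
\Delta(t)=\max_{m\in\Lambda}\big|e^{\mathrm i(\omega_mt+\eta_m-m\cdot\vartheta)}-1\big|
$$
tends to $0$ along $\mathcal U$.

*A curve of frequencies.* The shape, and the functions whose limits are $\omega_m$ and $\eta_m$, form a finite list of semialgebraic functions of $(t,\xi)$. Add $1/t$ to the list and compactify the ranges. Apply (S4) to the image of the resulting map, and lift the curve by (S1). Along the lifted curve, the first coordinate tends to infinity, so by (S3) it can serve as the parameter. We obtain a semialgebraic curve $s\mapsto\xi(s)\in U_0$ such that all the listed functions, evaluated at $(s,\xi(s))$, have the same limits as $s\to+\infty$.

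Put $f_m(s)=m\cdot\theta(\xi(s))$. At time $t$, we use the frequencies $\xi(t/\kappa)$ with $1-\delta\le\kappa\le1$. Fix $0<\delta\le1/2$ so small that $\delta|\eta_m|\le1/4$ for $m\in\Lambda$, and that $\sum_j|W_j(\kappa)-W_j(1)|<\varepsilon$ on this interval.

For $m\in\Lambda$, we have, uniformly in $\kappa$,
$$
tf_m(t/\kappa)=\omega_mt+\kappa\eta_m+o(1).
$$

For $m\notin\Lambda$, (S3) leaves two possibilities. Either $f_m\sim cs^a$ with $a>0$, or $f_m-\omega_m\sim cs^a$ with $-1<a<0$. In both cases,
$$
\partial_\kappa\big[tf_m(t/\kappa)\big]=-s^2f_m'(s),\qquad s=t/\kappa,
$$
is eventually monotone and tends to infinity in modulus. One integration by parts shows that the mean of $e^{\mathrm itf_m(t/\kappa)}$ over $\kappa$ tends to zero.

*The minorant.* We now average $\Pi(t\theta(\xi(t/\kappa)))$ over $\kappa$. The terms with $m\notin\Lambda$ contribute $o(1)$. If $\Delta(t)\le1/2$, the terms with $m\in\Lambda$ have nonnegative real part for large $t$, and the term $m=0$ equals $\pi_0$. For all large $t$ with $\Delta(t)\le1/2$, the average therefore exceeds $\pi_0/2$. Hence $t\theta(\xi(t/\kappa))\in V$ for some $\kappa$.

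Apply Lemma B1 along the curve, at $s=t/\kappa$. Since $s\ge t$,
$$
g(t)\ge s^{-\gamma}\big|e^{\kappa sA(\xi(s))}\big|\ge\ell-3\varepsilon
$$
for all large $t$ with $\Delta(t)\le1/2$. Thus
$$
\psi(t)=(\ell-3\varepsilon)\max\{1-2\Delta(t),0\}
$$
is a minorant, and its limit along $\mathcal U$ is $\ell-3\varepsilon$. ∎

### B.3. Construction of $G$

Fix $\varepsilon>0$. We claim that some minorant $\psi$ satisfies $g-\psi<4\varepsilon$ for all large $t$. Otherwise all the sets
$$
\{t\ge t_0:\ g(t)-\psi(t)\ge4\varepsilon\},
$$
with $t_0\ge1$ and $\psi$ a minorant, are nonempty. They have the finite intersection property, because the maximum of finitely many minorants is a minorant. They therefore belong to a common ultrafilter, which contradicts Lemma B2.

Hence there are almost periodic functions $\psi_\nu$ with $\limsup_{t\to+\infty}|g-\psi_\nu|\le1/\nu$. By almost periodicity,
$$
\sup_{\mathbb R}|\psi_\nu-\psi_{\nu'}|=\limsup_{t\to+\infty}|\psi_\nu-\psi_{\nu'}|\le\frac1\nu+\frac1{\nu'}.
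$$
Their uniform limit $G$ is almost periodic, and $g-G\to0$. This completes the proof of Theorem 4. ∎
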